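# When Is Black-box Importance Sampling of Distribution Tails Possible? A Characterization by Multivariate Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deo and Murthy showed that, under regular variation assumptions on the input, an importance sampler can be logarithmically efficient without knowing the loss whose tail it estimates. This paper asks which input distributions admit such a sampler, and answers the question for convex losses and for monotone losses. For an arbitrary density on $\mathbb R^d$, a sampler efficient for all convex losses exists if and only if the convex hull of $n$ samples has $n^{o(1)}$ vertices in expectation. For monotone losses, the Pareto front replaces the convex hull. When $d\le3$, the best relative second moment that can be guaranteed over events of probability at least $1/n$ is, up to constant factors, the expected number of multivariate records among $n$ samples. For convex losses and log-concave inputs this holds in every dimension. For general densities the two quantities are polynomially related, but they can separate from dimension four onwards.

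## 1. Introduction

Risk and reliability studies often require the tail probability $p_u=P(L(X)\ge u)$ of a loss $L$ driven by a random vector $X\in\mathbb R^d$. Each evaluation of $L$ may involve solving an optimization problem or running a simulator, and plain Monte Carlo needs about $1/p_u$ evaluations. Importance sampling (IS) can reduce this to $p_u^{-o(1)}$, a guarantee known as logarithmic efficiency. Classical constructions achieve it by locating the dominating points of the rare event (Sadowsky and Bucklew 1990), which requires detailed knowledge of $L$.

Deo and Murthy (2021) showed that this knowledge can be unnecessary. Their self-structuring transformation is efficient for asymptotically homogeneous losses whenever the tails of $X$ have a suitable regularly varying form. They also note that it is unsuited to bounded $X$. This raises the question of whether such restrictions belong to one construction or to the problem itself:

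> *For which distributions of $X$ can a sampler that is oblivious to the loss be efficient, and what does obliviousness cost?*

### 1.1. Existing guarantees and what they leave open

The positive results known to us assume a particular tail structure. Besides the self-structuring samplers, they include the universal simulation distributions of Bucklew, Nitinawarat and Wierer (2004), which are built on a large deviations principle. Bousquet (2012) and Arief et al. (2021) exploit monotonicity of a black-box loss, but learn the rare set from evaluations of it.

Minimax proposals are studied by Cérou, Héas and Rousset (2022) under an entropy criterion, and by Beh and Morio (2026) for finitely many events. These works describe the optimal proposal. Our concern is how its cost grows with rarity. For an infinite family of events, sensitivity sampling (Langberg and Schulman 2010) gives an upper bound on that cost. We know of no converse valid for general distributions. The difficulty is that rare events may overlap heavily, so a sampler might serve all of them by concentrating on their common parts. Theorem 3.2 shows that this does happen.

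### 1.2. Main contributions

Call an observation a *record* if it falls outside the convex hull of the earlier observations or, for monotone losses, if no earlier observation dominates it. Let $N(n)$ be the expected number of records among $n$ samples of $X$.

**1) A necessary and sufficient condition.** An oblivious, logarithmically efficient sampler exists exactly when $N(n)=n^{o(1)}$ (Theorem 3.3). The only assumption is that $X$ has a density. The condition holds whenever the components are independent, bounded or not. It fails for the uniform law on a ball, and for a density bounded above and below by multiples of Gaussian densities.

**2) The cost of obliviousness.** The minimax relative second moment at probability level $1/n$ lies between constant multiples of $N(n)^{2/(\lfloor d/2\rfloor+1)}$ and $N(n)$ (Theorem 3.1). It is therefore of order $N(n)$ when $d\le3$. For convex losses and log-concave $X$, it is of order $N(n)$ for all $d$. The exponent $2/3$ obtained for $d=4,5$ is optimal (Theorem 3.2).

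**3) A matching procedure that needs no density.** Evaluating the loss only at records estimates $p_u$ with $O(N(\lceil1/p_u\rceil))$ evaluations (Proposition 2.2). Whenever our bounds match, no oblivious IS density improves on this count by more than a constant factor in the worst case.

Section 2 formulates the problem and gives the upper bounds. Section 3 presents the main results, and Section 4 applies them to specific distributions. The appendices contain the proofs.

## 2. The problem considered and two oblivious procedures

Throughout, $d\ge2$ and $m=\lfloor d/2\rfloor$. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. The vector $X$ has density $f$ and law $\mu$.

### 2.1. Losses, samplers and their cost

A loss is a function $L:\mathbb R^d\to(-\infty,\infty]$ that is $\mu$-a.s. finite. We treat two settings in parallel. Each statement applies to both unless we say otherwise.

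| | Convex setting | Monotone setting |
|---|---|---|
| Losses | convex | nondecreasing in each coordinate |
| Events $\mathcal A$ | sets with convex complement | upper sets |
| Elementary events $\mathcal H\subset\mathcal A$ | closed halfspaces | orthants $\{y\ge z\}$, $z\in[-\infty,\infty)^d$ |
| $\operatorname{hull}(S)$ | convex hull of $S$ | $\{x:x\le y\text{ for some }y\in S\}$ |

In each setting $\{L\ge u\}\in\mathcal A$. Since $\mu$ has a density, every $H\in\mathcal H$ belongs to a nested family in $\mathcal H$ along which $\mu$ takes every value in $(0,1)$.

**Example 2.1.** The value $\sup_\theta\{\langle\theta,x\rangle+r(\theta)\}$ of a linear or mixed integer program with random objective is convex in $x$. Shortest path lengths, project completion times and ReLU networks with nonnegative weights are monotone. We impose no growth condition, so our classes neither contain nor are contained in the class of Deo and Murthy. $\square$

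For an IS density $q$, let $h=f/q$ be the likelihood ratio, with $h=\infty$ where $q=0<f$. Given independent samples $Z_i\sim q$, put
$$\zeta_k(A)=\frac1k\sum_{i=1}^k h(Z_i)\mathbf 1(Z_i\in A),\qquad M_q(A)=\int_A h\,d\mu .$$
If $\zeta_1(A)$ is unbiased, $M_q(A)$ is its second moment. Otherwise $M_q(A)=\infty$.

Second moments can overstate the required sample size (Chatterjee and Diaconis 2018, Bai et al. 2021). We therefore also consider $k_q(A)$, the least $k$ such that
$$P\big(\mu(A)/2\le\zeta_k(A)\le2\mu(A)\big)\ge2/3 .$$
Since $M_q(A)\ge\mu(A)^2$, Chebyshev's inequality gives
$$k_q(A)\le13\,M_q(A)/\mu(A)^2. \tag{1}$$

An *oblivious* sampler may depend on $f$ and on the level $u$ or $p$, but not on $L$. Its best possible costs are
$$R(p)=\inf_q\sup_{A\in\mathcal A,\ \mu(A)\ge p}\frac{M_q(A)}{\mu(A)^2},\qquad K(p)=\inf_q\sup_{A\in\mathcal A,\ \mu(A)\ge p}k_q(A). \tag{2}$$

### 2.2. Records and depth

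Let $X_1,X_2,\dots$ be independent copies of $X$. We call $X_k$ a record if $X_k\notin\operatorname{hull}(X_1,\dots,X_{k-1})$. Let $V(n)$ be the expected number of points among $X_1,\dots,X_n$ that lie outside the hull of the others. These are the vertices of the convex hull, or the Pareto-maximal points.

The probability that $X_k$ is a record is $V(k)/k$, and it is nonincreasing in $k$. Hence
$$V(n)\le N(n)=\sum_{k=1}^n\frac{V(k)}k\le(1+\log n)\max_{k\le n}V(k). \tag{3}$$

The *depth* of $x$ is $D(x)=\min\{\mu(H):x\in H\in\mathcal H\}$. It is Tukey's depth in the convex setting and $P(X\ge x)$ in the monotone setting. In both cases the minimum is attained and $D$ is continuous. Moreover,
$$D(x)\le\mu(A)\qquad\text{whenever }x\in A\in\mathcal A. \tag{4}$$
Indeed, $A$ contains an open halfspace with $x$ on its boundary in the first setting, and the orthant at $x$ in the second. Define
$$w(s)=\mu(D\le s),\qquad\Theta(p)=\int\frac{d\mu}{\max(D,p)}=1+\int_p^1\frac{w(s)}{s^2}\,ds. \tag{5}$$

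In the convex setting, $w$ is the measure of the *wet part*. Its connection with random polytopes is due to Bárány and Larman (1988) and, for general measures, Bárány et al. (2020). We use the following version.

**Lemma 2.1.** For all $n\ge1$, $\ (1-e^{-1})\,\Theta(1/n)\le N(n)\le(6d+2)\,\Theta(1/n)$.

### 2.3. The two procedures

The first procedure is sensitivity sampling for the class $\mathcal A$. It uses the density
$$q^{(p)}=\frac{f}{\Theta(p)\max(D,p)} .$$
By (4), its likelihood ratio is at most $\Theta(p)\mu(A)$ on any $A\in\mathcal A$ with $\mu(A)\ge p$. Integrating over $A$ proves the following.

**Proposition 2.1.** If $A\in\mathcal A$ and $\mu(A)\ge p$, then $M_{q^{(p)}}(A)\le\Theta(p)\mu(A)^2$.

The second procedure uses neither $f$ nor $D$. It skips evaluations whose outcome is already implied, as in Cohn, Atlas and Ladner (1994) and Bousquet (2012). It turns waiting times into an estimate by the gamma device of Huber (2017).

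> **Algorithm 1: Record sampling.** *Input:* a threshold $u$ and an integer $r\ge3$.
>
> 1. Set $T=0$ and $S=\emptyset$.
> 2. Draw a fresh copy of $X$, and add an independent standard exponential variable to $T$.
> 3. If $X\notin\operatorname{hull}(S)$, evaluate $L(X)$. If $L(X)<u$, add $X$ to $S$. If $L(X)\ge u$, count a hit and reset $S=\emptyset$.
> 4. Repeat Steps 2–3 until there are $r$ hits. Return $(r-1)/T$.

**Proposition 2.2.** If $p_u>0$, the output has mean $p_u$ and variance $p_u^2/(r-2)$. The expected number of loss evaluations is at most $CrN(\lceil1/p_u\rceil)$.

Algorithm 1 still draws $r/p_u$ inputs on average, so it helps only when loss evaluations dominate the cost.

## 3. Efficiency limits of oblivious samplers

### 3.1. Where an accurate sampler must place its mass

Since $\int h^{-1}d\mu\le1$, every IS density satisfies
$$\mu(h\le\kappa s)\le\kappa s,\qquad\int_0^\infty\frac{\mu(h\le\kappa s)}{s^2}\,ds\le\kappa\qquad(\kappa,s>0). \tag{6}$$
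So the region where the likelihood ratio is small has small measure. Yet this region must contain a fixed fraction of every event that is estimated accurately.

**Lemma 3.1.** If $\mu(A)=a>0$ and $k_q(A)\le k<\infty$, then $\mu(A\cap\{h\le2ka\})\ge a/3$.

**Definition 3.1.** A set $B$ *captures the level* $a\in(0,1)$ if $\mu(H\cap B)\ge a/4$ for every $H\in\mathcal H$ with $\mu(H)=a$.

The next two propositions show that a small capturing set can exist only if the wet part is small. Put $b=8d+8$ and $s_0=1/(2b)$.

**Proposition 3.1.** Let $0<s\le s_0$, and suppose that $B$ captures the level $bs$. Then, for every measurable $\varphi\ge0$,
$$\int_{\{D\le s\}}\varphi\,d\mu\le C\Big(\frac{\mu(B)}s\Big)^m\sup_{H\in\mathcal H,\ \mu(H)=bs}\int_H\varphi\,d\mu .$$

The proof adapts the random sampling method of Clarkson and Shor (1989), which underlies the shallow cuttings of Matoušek (1992). We apply it to $\mu$ restricted to $B$. The wet part is then covered using about $(\mu(B)/s)^m$ elementary events, and the capturing property bounds the full measure of each.

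**Proposition 3.2.** In the convex setting, let $f$ be log-concave. If $B$ captures the level $s\in(0,1)$, then $w(s)\le C\mu(B)$.

This is in the spirit of the economic cap covering theorem of Bárány and Larman (1988), recently extended to log-concave measures by Pafis (2026); see also Giannopoulos and Pafis (2026). We need control of the overlap between caps, and prove the statement directly.

### 3.2. The minimax cost

**Theorem 3.1 (Cost of obliviousness).** For every density $f$ and every $n\ge1$,
$$c\,N(n)^{2/(m+1)}\le R(1/n)\le\frac e{e-1}N(n),\qquad c\,N(n)^{1/m}\le K(1/n)\le13R(1/n).$$
If $d\le3$, or if $f$ is log-concave and the setting is convex, then
$$c\,N(n)\le K(1/n)\le13R(1/n)\le C\,N(n).$$
All the lower bounds remain valid when the suprema in (2) are restricted to $\mathcal H$.

By the last statement, guarding against all convex losses costs at most polynomially more than guarding against linear losses. In the matching cases it costs only a constant factor more.

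The restriction to $d\le3$ cannot be removed for general densities.

**Theorem 3.2 (Separation from dimension four).** Let $J\ge1$ and $d\ge2^{J+1}$. For arbitrarily large $n$ there is a density $f_n$ on $\mathbb R^d$ with
$$N(n)\ge cn\qquad\text{and}\qquad R(1/n)\le C\,n^{2/(J+2)}(\log n)^d .$$

Taking $J=1$ shows that the exponent $2/(m+1)$ is optimal for $d=4,5$, and hence for all $d\le5$. The optimal exponent tends to zero as $d\to\infty$. We have not determined it for $d\ge6$.

### 3.3. A criterion for logarithmic efficiency

Logarithmic efficiency is usually required for each fixed loss as $u\to\infty$, with no uniformity over losses. This weaker requirement admits no additional distributions.

**Theorem 3.3 (Existence of efficient black-box samplers).** For every density $f$, the following are equivalent.

- **(a)** $V(n)=n^{o(1)}$, or equivalently $N(n)=n^{o(1)}$.
- **(b)** A single density $q$ satisfies $M_q(A)\le\mu(A)^{2-o(1)}$ as $\mu(A)\downarrow0$, uniformly over $A\in\mathcal A$.
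- **(c)** Some family $(q_u)_{u>0}$ satisfies $M_{q_u}(\{L\ge u\})=p_u^{2-o(1)}$ as $u\to\infty$, for every loss with $p_u>0$ for all $u$.
- **(d)** Some family $(q_u)_{u>0}$ satisfies $k_{q_u}(\{L\ge u\})=p_u^{-o(1)}$ for every such loss.

**Remark 3.1.** The lower bounds concern densities chosen without evaluating $L$, and do not cover general adaptive schemes. They do constrain the tuning of a hyperparameter over a finite grid. Suppose that, for each event in (2), one of $j$ fixed candidate densities has relative second moment at most $\rho$. Their equal mixture then shows that $j\rho\ge R(p)$.

## 4. Application to specific distributions

**Example 4.1 (Independent components).** Let $X$ have independent components with distribution functions $F_i$. Every halfspace containing $x$ contains one of the $2^d$ coordinate orthants at $x$, as in Devroye (1980). In both settings, therefore, $D(x)\ge\prod_i\min\{F_i(x_i),1-F_i(x_i)\}$.

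At $x=X$, this product has the law of $2^{-d}U_1\cdots U_d$ for independent uniform variables $U_i$. Since $P(U_1\cdots U_d\le s)=s\sum_{j<d}\log^j(1/s)/j!$, formula (5) gives
$$\Theta(p)\le C\,(1+\log(1/p))^d. \tag{7}$$
Thus an efficient oblivious sampler exists for arbitrary marginal densities, including bounded ones. $\square$

**Example 4.2 (Log-concave inputs and convex losses).** The orders of $V(n)$ below are classical (Raynaud 1970, Bárány and Larman 1988). The last column follows from (3) and Theorem 3.1. Constants may depend on the polytope.

| Law of $X$ | Order of $V(n)$ | Order of $R(p)$ and $K(p)$ |
|---|---|---|
| Gaussian | $(\log n)^{(d-1)/2}$ | $(\log 1/p)^{(d+1)/2}$ |
| Uniform on a polytope | $(\log n)^{d-1}$ | $(\log 1/p)^d$ |
| Uniform on a ball | $n^{(d-1)/(d+1)}$ | $p^{-(d-1)/(d+1)}$ |

For standard Gaussian $X$, the simplest stretching map attains the optimal order. Take $x\mapsto\sigma x$ with $\sigma^2=\log(1/p)\ge1$, so that $h(x)=\sigma^d\exp\{-(1-\sigma^{-2})|x|^2/2\}$. Let $\bar\Phi$ be the standard normal tail, and suppose $\mu(A)=\bar\Phi(t)\in[p,1/2]$. Then $t^2\le2\sigma^2$, and (4) gives $|x|\ge t$ on $A$. Hence, on $A$,
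$$h\le e\,\sigma^de^{-t^2/2}\le C\sigma^{d+1}\mu(A).$$
If $\mu(A)>1/2$, the bound $h\le\sigma^d$ suffices. $\square$

**Example 4.3 (The two settings differ).** Let $X$ be uniform on the simplex $\{x\ge0:\sum x_i\le1\}$. By Example 4.2, an efficient oblivious sampler exists for convex losses. In the monotone setting $D(x)=(1-\sum x_i)^d$, so $w(s)\asymp s^{1/d}$ and $N(n)\asymp n^{1-1/d}$. No such sampler exists for monotone losses. $\square$

**Example 4.4 (Tail regularity matters).** Let $f\propto e^{-\psi}$, where $\psi=1$ on the unit ball and $\psi(x)=4^j$ for $2^{j-1}<|x|\le2^j$, $j\ge1$. Then $|x|^2\le\psi(x)\le4|x|^2+1$.

Put $t=4^j$ and $\eta=e^{-2t/(d+1)}$. A halfspace at distance $2^j-\eta$ from the origin has measure
$$s=e^{-t+o(t)}\eta^{(d+1)/2}+e^{-4t+o(t)}=e^{-2t+o(t)} .$$
Every point of the shell $2^j-\eta\le|x|\le2^j$ has Tukey depth at most $s$, and the shell has measure $\eta e^{-t+o(t)}$. Therefore
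$$\Theta(s)\ge w(s)/s\ge s^{-(d-1)/(2d+2)+o(1)} .$$
By Theorem 3.3, no oblivious sampler is efficient for all convex losses. Two-sided Gaussian bounds on the density are thus not enough. $\square$

## References

Arief, M., Bai, Y., Ding, W., He, S., Huang, Z., Lam, H., and Zhao, D. (2021). Certifiable deep importance sampling for rare-event simulation of black-box systems. arXiv:2111.02204.

Bai, Y., Huang, Z., Lam, H., and Zhao, D. (2021). Over-conservativeness of variance-based efficiency criteria and probabilistic efficiency in rare-event simulation. arXiv:2110.12573.

Bárány, I., Fradelizi, M., Goaoc, X., Hubard, A., and Rote, G. (2020). Random polytopes and the wet part for arbitrary probability distributions. *Ann. H. Lebesgue* 3. arXiv:1902.06519.

Bárány, I., and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35.

Beh, J., and Morio, J. (2026). Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831.

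Boissonnat, J.-D., Sharir, M., Tagansky, B., and Yvinec, M. (1998). Voronoi diagrams in higher dimensions under certain polyhedral distance functions. *Discrete Comput. Geom.* 19.

Bousquet, N. (2012). Accelerated Monte Carlo estimation of failure probabilities in output of monotone computer codes. arXiv:1012.1042.

Bucklew, J. A., Nitinawarat, S., and Wierer, J. (2004). Universal simulation distributions. *IEEE Trans. Inform. Theory* 50.

Cérou, F., Héas, P., and Rousset, M. (2022). Entropy minimizing distributions are worst-case optimal importance proposals. arXiv:2212.04292.

Chatterjee, S., and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Clarkson, K. L., and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.

Cohn, D., Atlas, L., and Ladner, R. (1994). Improving generalization with active learning. *Machine Learning* 15.

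Deo, A., and Murthy, K. (2021). Achieving efficiency in black-box simulation of distribution tails with self-structuring importance samplers. arXiv:2102.07060.

Devroye, L. (1980). A note on finding convex hulls via maximal vectors. *Inform. Process. Lett.* 11.

Gärtner, B., and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.* 25.

Giannopoulos, A., and Pafis, M. (2026). Wet-part doubling for log-concave probability measures. arXiv:2611.29020.

Hayakawa, S., Lyons, T., and Oberhauser, H. (2021). Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.

Huber, M. (2017). A Bernoulli mean estimate with known relative error distribution. *Random Structures Algorithms* 50.

Kaplan, H., Rubin, N., Sharir, M., and Verbin, E. (2008). Efficient colored orthogonal range counting. *SIAM J. Comput.* 38.

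Langberg, M., and Schulman, L. J. (2010). Universal ε-approximators for integrals. *Proc. SODA*.

Matoušek, J. (1992). Reporting points in halfspaces. *Comput. Geom.* 2.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika* 17.

Pafis, M. (2026). Economic cap coverings for log-concave measures. arXiv:2611.29013.

Raynaud, H. (1970). Sur l'enveloppe convexe des nuages de points aléatoires dans $\mathbb R^n$. *J. Appl. Probab.* 7.

Sadowsky, J. S., and Bucklew, J. A. (1990). On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Trans. Inform. Theory* 36.

## Appendix A. Proofs of main results

### A.1. Proof of Proposition 3.1

We use two known counting bounds.

- A polytope in $\mathbb R^d$ with $r$ facets has at most $Cr^m$ vertices (McMullen 1970).
- If $r$ points in $\mathbb R^d$ have distinct values in each coordinate, there are at most $C(1+r)^m$ inclusion-maximal open orthants $\{y>z\}$, $z\in[-\infty,\infty)^d$, that contain none of them (Boissonnat et al. 1998, Kaplan et al. 2008).

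**Step 1: A small family of empty sets.** For finite $S\subset\mathbb R^d$ we define a family $\mathcal G(S)$ of open sets that avoid $S$ and have closures in $\mathcal H$. In the monotone setting, $\mathcal G(S)$ consists of the maximal empty orthants.

In the convex setting, the centerpoint theorem gives a point of depth at least $1/(d+1)>s$. Take it as the origin, and fix a simplex $\Delta\subset\{D>s\}$ with $0$ in its interior. Consider the polytope
$$P_S=\{\theta:\langle\theta,y\rangle\le1\text{ for all }y\in S\text{ and all vertices }y\text{ of }\Delta\}.$$
Let $\mathcal G(S)$ consist of the halfspaces $\{y:\langle\theta,y\rangle>1\}$, where $\theta$ is a vertex of $P_S$.

In both settings, if the points of $S$ have distinct values in each coordinate,
$$|\mathcal G(S)|\le C(1+|S|)^m. \tag{8}$$

**Step 2: A stable selection.** Fix $x$ with $D(x)\le s$, and choose $H_x\in\mathcal H$ containing $x$ with $\mu(H_x)\le s$. In the monotone setting take $H_x=\{y\ge x\}$. For each $S$ disjoint from $H_x$, we select $G_x(S)\in\mathcal G(S)$ such that
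$$x\in\overline{G_x(S)},\qquad\#\{y\in S:G_x(S\setminus\{y\})\ne G_x(S)\}\le d. \tag{9}$$

In the convex setting, $H_x$ misses $\Delta$, because its points have depth at most $s$. So $x\notin\operatorname{conv}(S\cup\Delta)$, and $\max_{\theta\in P_S}\langle\theta,x\rangle>1$. Select the vertex of $P_S$ that maximizes $(\langle\theta,x\rangle,\theta_1,\dots,\theta_d)$ lexicographically. The points of $\mathbb R^d$ that are strictly better form a convex set disjoint from $P_S$. By Helly's theorem, at most $d$ of the constraints suffice to exclude this set. Deleting any other constraint leaves the maximizer unchanged, which proves (9).

In the monotone setting, define $z_1,\dots,z_d$ successively by
$$z_i=\max\{y_i:\ y\in S,\ y_j>z_j\text{ for }j<i,\ y_j>x_j\text{ for }j>i\},\qquad\max\emptyset=-\infty .$$
This lowers the coordinates of $x$ one at a time while keeping the open orthant empty. Hence $z\le x$, and $G_x(S)=\{y>z\}$ avoids $S$. For each finite $z_i$, choose a point attaining the maximum. It satisfies $y_i=z_i$ and $y_j>z_j$ for $j\ne i$, so the orthant is maximal. Deleting a point other than these at most $d$ points changes no $z_i$, which again proves (9).

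**Step 3: Sampling from $B$.** Let $\Pi$ be a Poisson process with intensity $\mu(\cdot\cap B)/s$. Its mean size is $\lambda=\mu(B)/s$, and $\lambda\ge b/4\ge1$ because $B$ captures the level $bs$. By (8), $\mathbb E|\mathcal G(\Pi)|\le C\lambda^m$.

The process avoids $H_x$ with probability at least $1/e$. Conditionally on this event, it is a Poisson process $\Pi'$ with intensity $\nu=\mu(\cdot\cap B\setminus H_x)/s$.

We now use the argument of the sampling lemma of Gärtner and Welzl (2001). Adding a point of $G_x(\Pi')$ must change the selection, since the new selection avoids that point. The Mecke formula and (9) therefore give
$$\mathbb E\,\nu(G_x(\Pi'))\le\mathbb E\int\mathbf 1\{G_x(\Pi'\cup\{y\})\ne G_x(\Pi')\}\,\nu(dy)=\mathbb E\sum_{y\in\Pi'}\mathbf 1\{G_x(\Pi')\ne G_x(\Pi'\setminus\{y\})\}\le d .$$
By Markov's inequality, with probability at least $1/(2e)$ the process $\Pi$ avoids $H_x$ and the set $G=G_x(\Pi)$ satisfies
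$$\mu(G\cap B)\le(2d+1)s<bs/4 .$$

This forces $\mu(G)<bs$. Otherwise $\overline G$ would contain an elementary event of measure exactly $bs$ with less than a quarter of its mass in $B$. We conclude that, for every $x$,
$$\mathbf 1\{D(x)\le s\}\le2e\;\mathbb E\sum_{G\in\mathcal G(\Pi),\ \mu(G)<bs}\mathbf 1\{x\in\overline G\}.$$
Each $\overline G$ in the sum lies in an elementary event of measure $bs$. Multiplying by $\varphi(x)$ and integrating completes the proof. $\square$

### A.2. Proof of Theorem 3.1

The upper bounds follow from Proposition 2.1, Lemma 2.1 and (1). Put $p=1/n$. By Lemma 2.1, it suffices to prove the lower bounds with $\Theta(p)$ in place of $N(n)$. We may assume $p\le s_0/2$, since otherwise $\Theta(p)\le2/s_0$ while both costs are at least $1$.

**Step 1: Sample size.** Suppose that $k_q(H)\le k$ for all $H\in\mathcal H$ with $\mu(H)\ge p$. For $p\le s\le s_0$, Lemma 3.1 shows that $B_s=\{h\le2kbs\}$ captures the level $bs$. Let $\lambda_s=\mu(B_s)/s$. By (6), we have $\lambda_s\le2kb$ and $\int_0^\infty\lambda_s\,ds/s\le2kb$. Hence
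$$\int_p^{s_0}\lambda_s^m\,\frac{ds}s\le(2kb)^m. \tag{10}$$
Proposition 3.1 with $\varphi=1$ gives $w(s)\le C\lambda_s^ms$. By (5) and (10),
$$\Theta(p)\le\frac1{s_0}+\int_p^{s_0}\frac{w(s)}{s^2}\,ds\le Ck^m .$$

**Step 2: Second moment.** Suppose that $M_q(H)\le\rho\mu(H)^2$ for the same sets $H$. By (1), Step 1 applies with $k=13\rho$. Proposition 3.1 with $\varphi=h$ gives
$$\int_{\{D\le s\}}h\,d\mu\le C\rho\,\lambda_s^m s^2\qquad(p\le s\le s_0).$$
For $0<t\le s_0/2$ we have $t^{-2}\le\frac83\int_t^{s_0}s^{-3}ds$. With $W=\{D\le s_0/2\}$, Fubini's theorem and (10) give
$$\int_W\frac{h\,d\mu}{\max(D,p)^2}\le\frac83\int_p^{s_0}s^{-3}\int_{\{D\le s\}}h\,d\mu\,ds\le C\rho^{m+1}.$$
By the Cauchy–Schwarz inequality,
$$\Theta(p)\le\frac2{s_0}+\Big(\int_W\frac{h\,d\mu}{\max(D,p)^2}\Big)^{1/2}\Big(\int\frac{d\mu}h\Big)^{1/2}\le C\rho^{(m+1)/2}.$$

**Step 3: The matching cases.** If $d\le3$, then $m=1$ and Step 1 gives $\Theta(p)\le Ck$. In the log-concave case, take $q$ and $k$ as in Step 1. For $p\le s<1$, the set $\{h\le2ks\}$ captures the level $s$. Proposition 3.2 and (6) yield
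$$\Theta(p)\le1+C\int_p^1\frac{\mu(h\le2ks)}{s^2}\,ds\le Ck.\qquad\square$$

### A.3. Proof of Theorem 3.2

Let $k\ge4$ be a perfect square, $n=k^{1+J/2}$ and $p=1/n$. A *block* of height $j\in\{0,\dots,J\}$ is a dyadic interval $I\subset\{1,\dots,2^J\}$ of size $2^j$. There are $2^{J+1}-1<d$ blocks.

For each block $I$ and each $\iota\in\{1,\dots,k\}^I$ we shall place a point $x_{I,\iota}$. If $I$ has halves $I'$ and $I''$, the *children* of this point are $x_{I',\iota|I'}$ and $x_{I'',\iota|I''}$. In the convex setting we also place at most $Ck$ *anchor* points. We then replace all the points by small disjoint cubes centered at them, so that:

- **(i)** Each cube of height $J$ lies in an elementary event that meets only this cube and its descendants.
- **(ii)** Suppose $A\in\mathcal A$ contains no entire anchor cube. If $A$ meets a cube of positive height, it contains both children of that cube.

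Group the first $2^{J+1}$ coordinates into planes indexed by $l=1,\dots,2^J$.

**Step 1: Monotone configuration.** Give $x_{I,\iota}$ the component $(\iota_l,-\iota_l)$ in each plane $l\in I$, the component $(2k,2k)$ in the other planes, and zero in any remaining coordinates. Then subtract $j/(2J)$ from every coordinate, where $j$ is the height of $I$.

Children strictly dominate their parent, which gives (ii) for small cubes. Now fix a point of height $J$. Any other point that is not its descendant has some coordinate smaller by at least $1/2$. This gives (i).

**Step 2: Convex configuration.** In each plane $l$, take a regular $k$-gon centered at $0$ whose edge midpoints $e_{l,1},\dots,e_{l,k}$ are unit vectors. The anchors are the vertices of these polygons, together with the positive and negative unit vectors in any remaining coordinates. Their convex hull $P$ has $0$ in its interior. Put
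$$\bar e_{I,\iota}=\frac1{|I|}\sum_{l\in I}e_{l,\iota_l},\qquad x_{I,\iota}=(1+\varepsilon_j)\,\bar e_{I,\iota},\qquad\psi_{I,\iota}(x)=\sum_{l\in I}\langle e_{l,\iota_l},x\rangle,$$
where $\varepsilon_0>\dots>\varepsilon_J>0$ are chosen successively below.

Let $I$ have height $J$. The function $\psi_{I,\iota}$ is at least $1+\varepsilon_J$ at $x_{I,\iota}$ and its descendants, and at most $1$ at the anchors. At all other points of the configuration it is at most
$$(1+\varepsilon_0)\big(1-2^{-J}(1-\cos(2\pi/k))\big),$$
which is below $1$ for small $\varepsilon_0$. The halfspace $\{\psi_{I,\iota}\ge1+\varepsilon_J/2\}$ therefore gives (i) for small cubes.

Now let $I$ have height $j\ge1$. Let $F$ be the span of its planes, and let $P_I\subset F$ be the convex hull of its polygons. Then $P_I\cap\{\psi_{I,\iota}=1\}$ is a simplicial facet of $P_I$ with centroid $\bar e_{I,\iota}$. Each child $y$ of $x_{I,\iota}$ lies in $F$, strictly beyond the hyperplane of this facet. So $\bar e_{I,\iota}$ is interior to $\operatorname{conv}(P_I\cup\{y\})$ relative to $F$.

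Choose $\varepsilon_j$ so small that $(1+2\varepsilon_j)\bar e_{I,\iota}$ lies in this hull, for all the finitely many choices of $I$, $\iota$ and $y$. Since $0$ is interior to $P$, the point $x_{I,\iota}$ is then interior to $\operatorname{conv}(P\cup\{y\})$ in $\mathbb R^d$. This property survives small perturbations of all the points. Thus, for small cubes, a convex set that meets every anchor cube and one child cube contains the parent cube. Applying this to the complement of $A$ gives (ii).

**Step 3: The density.** Call the cubes of a block its *layer*. Spread mass $\omega_j=\gamma k^{(j-J)/2}$ uniformly over each layer of height $j$. In the convex setting, also spread mass $\gamma$ uniformly over the anchor cubes. The normalizing constant satisfies $1/d\le\gamma\le1$.

A cube of height $j$ has mass $\omega_jk^{-2^j}\le p$, because $2^j-j/2\ge1$. By (i), $D\le dp$ on the top layer, which has mass $\gamma$. Hence $\Theta(p)\ge\gamma/(dp)$, and Lemma 2.1 gives $N(n)\ge cn$.

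**Step 4: The sampler.** Let $q$ be the equal mixture of the uniform densities on the layers and, in the convex setting, the density proportional to $f_n/\max(D,p)$ on the anchor cubes. There are at most $d$ components. Fix $A\in\mathcal A$ with $\mu(A)\ge p$.

On an anchor cube, $D$ is at least the mass of that cube times the depth for the uniform law on it. By (7), each anchor cube contributes at most $C(\log n)^d$ to $\int d\mu/\max(D,p)$. By (4), the anchors therefore contribute at most $Ck(\log n)^d\mu(A)^2$ to $M_q(A)$.

On a layer of height $j$ we have $h\le d\omega_j\le d$. If $A$ contains an anchor cube, then $\mu(A)\ge c/k$, and the layers contribute at most $d\mu(A)\le Ck\mu(A)^2$.

Otherwise, let $\phi_I$ be the fraction of the mass of layer $I$ that lies in $A$. This layer contributes at most $d\omega_j^2\phi_I$. For $j=0$,
$$\omega_0^2\phi_I\le kp\,\mu(A)\le k\mu(A)^2 .$$
For $j\ge1$, property (ii) gives $\phi_I\le\phi_{I'}\phi_{I''}$. Since $\omega_j^2=k\omega_{j-1}^2$,
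$$\omega_j^2\phi_I\le k\,(\omega_{j-1}\phi_{I'})(\omega_{j-1}\phi_{I''})\le k\mu(A)^2 .$$
Summing the contributions gives $R(p)\le Ck(\log n)^d$, and $k=n^{2/(J+2)}$. $\square$

### A.4. Proof of Theorem 3.3

The two conditions in (a) are equivalent by (3). Assume (a), and put $q=6\pi^{-2}\sum_{j\ge1}j^{-2}q^{(2^{-j})}$. If $2^{-j}\le\mu(A)\le2^{1-j}$, then Proposition 2.1 and Lemma 2.1 give
$$M_q(A)\le Cj^2N(2^j)\,\mu(A)^2 .$$
This proves (b). Clearly (b) implies (c), and (c) implies (d) by (1).

Suppose now that (a) fails, and let $(q_u)$ be any family. We construct a loss that violates (d).

**Step 1: Difficult levels.** By Lemma 2.1 and (5), there is $\delta>0$ such that $w(s)\ge s^{1-\delta}$ for arbitrarily small $s$. Choose such values $s_j\le s_0$ with $s_{j+1}\le s_j/200$. Put $a_j=bs_j$ and $\kappa_j=a_j^{-\delta/(2m)}$.

If a set of measure at most $\kappa_ja_j$ captured the level $a_j$, Proposition 3.1 would give $w(s_j)\le Cs_j^{1-\delta/2}$. This is false for every $j$ once $s_1$ is small enough. By (6), for every IS density and every $j$ there is therefore an $H\in\mathcal H$ with
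$$\mu(H)=a_j,\qquad\mu(H\cap\{h\le\kappa_ja_j\})<a_j/4. \tag{11}$$

**Step 2: One loss for all these levels.** Set $u_0=0$. Given real-valued functions $\ell_1,\dots,\ell_{j-1}$, choose $u_j>u_{j-1}+1$ such that $\mu(\max_{i<j}\ell_i\ge u_j)\le a_j/40$. Let $H_j$ satisfy (11) for $q_{u_j}$.

Write $H_j=\{\psi_j\ge0\}$. In the convex setting $\psi_j$ is affine. In the monotone setting $\psi_j(x)=\min_i(x_i-z_i)$, with the minimum over the finite coordinates of the corner $z$. Put $\ell_j=u_j+t_j\psi_j$, with $t_j>0$ so large that $\mu(\ell_j\ge0)\le2a_j$.

The function $L=\max(0,\sup_j\ell_j)$ is convex or monotone, as required. It is a.s. finite by the Borel–Cantelli lemma. The event $A_j=\{L\ge u_j\}$ contains $H_j$, so $p_u>0$ for all $u$. Moreover,
$$\mu(A_j\setminus H_j)\le a_j/40+2\sum_{i>j}a_i\le a_j/20 .$$
For the likelihood ratio $h$ of $q_{u_j}$, it follows that
$$\mu(A_j\cap\{h\le\kappa_ja_j\})<0.3\,a_j<\mu(A_j)/3 .$$
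Lemma 3.1 forces $2k_{q_{u_j}}(A_j)\mu(A_j)>\kappa_ja_j$. Hence $k_{q_{u_j}}(A_j)\ge\frac13p_{u_j}^{-\delta/(2m)}$ for every $j$, and (d) fails. $\square$

## Appendix B. Proofs of technical results

**Proof of Lemma 2.1.** Let $\tau_x=\min\{k:x\in\operatorname{hull}(X_1,\dots,X_k)\}$. Then $X_k$ is a record with probability $\int P(\tau_x\ge k)\,\mu(dx)$, so
$$N(n)=\int\mathbb E\min(\tau_x,n)\,\mu(dx).$$

If the first $k$ samples avoid an elementary event containing $x$, then $\tau_x>k$. With $a=\max(D(x),1/n)$, this gives
$$\mathbb E\min(\tau_x,n)\ge\sum_{k=0}^{n-1}(1-a)^k\ge(1-e^{-1})/a,$$
which proves the lower bound. The upper bound follows from
$$\mathbb E\tau_x\le(6d+2)/D(x). \tag{12}$$

To prove (12), assume $D(x)>0$. In the monotone setting, $\tau_x$ is geometric with mean $1/D(x)$. In the convex setting, Hayakawa, Lyons and Oberhauser (2021, Theorem 16) show that $P(\tau_x\le k)\ge1/2$ for some $k\le(3d+1)/D(x)$. Splitting the sequence into independent blocks of length $k$ gives $\mathbb E\tau_x\le2k$. $\square$

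**Proof of Proposition 2.2.** Every point in the hull of points with $L<u$ also has $L<u$, so no hit is skipped. The number $\tau$ of draws up to a hit is therefore geometric with mean $1/p_u$. Consequently $T$ has the gamma law with shape $r$ and rate $p_u$, which gives the stated mean and variance.

Up to the first hit, $\operatorname{hull}(S)$ is the hull of all earlier draws. Draw $k$ is thus evaluated in this period exactly when $\tau\ge k$ and $X_k$ is a record. By (12), the expected number of evaluations per hit is
$$\sum_{k\ge1}\int P(\tau\ge k,\ \tau_x\ge k)\,\mu(dx)=\int\mathbb E\min(\tau,\tau_x)\,\mu(dx)\le(6d+2)\,\Theta(p_u).$$
Since $\Theta$ is nonincreasing, Lemma 2.1 completes the proof. $\square$

**Proof of Lemma 3.1.** We may take $k=k_q(A)$. Let $\zeta'$ be obtained from $\zeta_k(A)$ by discarding the terms with $h(Z_i)>2ka$. If $\zeta_k(A)\le2a$, then $\zeta'=\zeta_k(A)$. By Markov's inequality,
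$$\frac23\le P(\zeta'\ge a/2)\le\frac2a\,\mu(A\cap\{h\le2ka\}).\qquad\square$$

**Proof of Proposition 3.2.** Take the upper semicontinuous version of $f$, and write $\operatorname{vol}$ for Lebesgue measure. For $f(y)>0$, define
$$E_y=\{z:\min(f(y+z),f(y-z))\ge f(y)/e\},\qquad v(y)=f(y)\operatorname{vol}(E_y).$$
Put $v(y)=0$ otherwise. The set $E_y$ is compact, convex and symmetric, and plays the role of a Macbeath region.

**Step 1: There is $c_1=c_1(d)>0$ such that every halfspace $H$ of measure $s$ satisfies $\mu(H\cap\{v<c_1s\})\le s/8$.**

Let $g=f\mathbf 1_H/s$, a log-concave density with maximum $g_*$, and let $\Lambda_t=\{g\ge g_*e^{-t}\}$. Log-concavity gives $\operatorname{vol}(\Lambda_t)\le t^d\operatorname{vol}(\Lambda_1)$ for $t\ge1$. Since $1=g_*\int_0^\infty e^{-t}\operatorname{vol}(\Lambda_t)\,dt$,
$$(1+d!)^{-1}\le g_*\operatorname{vol}(\Lambda_1)\le e .$$
By John's theorem, $\Lambda_1$ contains an ellipsoid $\mathcal E$ with $\operatorname{vol}(\mathcal E)\ge d^{-d}\operatorname{vol}(\Lambda_1)$. Take its center as the origin.

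Choose $T\ge1$ with $e\int_T^\infty t^de^{-t}dt\le1/16$, and put $\varepsilon=(16edT^d)^{-1}$. The $g$-mass outside $\Lambda_T$ is at most $1/16$. The $g$-mass of $\Lambda_T\setminus(1-\varepsilon)\Lambda_T$ is at most $d\varepsilon g_*\operatorname{vol}(\Lambda_T)\le1/16$.

For $y\in(1-\varepsilon)\Lambda_T$ we have $y+\varepsilon\mathcal E\subset\Lambda_T$, so $g\ge e^{-T}g(y)$ on $y+\varepsilon\mathcal E$. By log-concavity, $g\ge g(y)/e$ on $y+(\varepsilon/T)\mathcal E$. Thus $(\varepsilon/T)\mathcal E\subset E_y$, and
$$v(y)\ge s\,g_*e^{-T}(\varepsilon/T)^d\operatorname{vol}(\mathcal E)\ge c_1s .$$

**Step 2: Let $U_y$ be the union of the halfspaces that contain $y$ and have measure at most $s$. If $v(y)\ge c_1s$, then $\mu(U_y)\le Cs$.**

Translate so that $y=0$. Write $E=E_0$ and $v=v(0)$, and let $\|\cdot\|$ be the norm with unit ball $E$. We may assume that $U_0$ is nonempty. Let $H$ be any of the halfspaces that form it, and put $E'=E\cap H$. Then $E=E'\cup(-E')$, so $s\ge\mu(E')\ge v/(2e)$.

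Take $z\in H\setminus\{0\}$ with $f(z)=f(0)e^{-\beta}>0$. The set $(E'+z)/2\subset H$ has volume at least $2^{-d-1}\operatorname{vol}(E)$, and $f\ge f(0)e^{-(1+\beta)/2}$ on it. Hence $s\ge cve^{-\beta/2}$, which gives $\beta\ge-C$.

Next put $z'=z/(1+\beta_+)$, where $\beta_+=\max(\beta,0)$. Both $E'$ and the segment $[0,z']$ lie in the convex set $H\cap\{f\ge f(0)/e\}$, and therefore so does $(E'+[0,z'])/2$.

Let $\alpha$ be the $(d-1)$-dimensional volume of the projection of $E$ onto $z^\perp$. The projection of $E'$ has volume at least $\alpha/2$. The longest chord of $E$ parallel to $z$ is the central one, so $\operatorname{vol}(E)\le2\alpha|z|/\|z\|$. It follows that
$$\operatorname{vol}(E'+[0,z'])\ge|z'|\,\alpha/2\ge\|z'\|\operatorname{vol}(E)/4 .$$
Thus $s\ge cv\|z'\|$, which gives $\|z\|\le C(1+\beta_+)$.

Together, the two bounds give $\beta\ge c\|z\|-C$. Since $H$ and $z$ were arbitrary,
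$$\mu(U_0)\le Cf(0)\int e^{-c\|z\|}\,dz\le Cv\le Cs .$$

**Step 3: Double counting.** Put $B'=B\cap\{v\ge c_1s\}$. Each $x$ with $D(x)\le s$ lies in a halfspace $H\subset U_x$ of measure exactly $s$. By Step 1 and the capturing property, $\mu(U_x\cap B')\ge s/8$. The relation $y\in U_x$ is symmetric and defines a closed subset of $\mathbb R^{2d}$. Fubini's theorem and Step 2 now give
$$\frac s8\,w(s)\le\int\mu(U_x\cap B')\,\mu(dx)=\int_{B'}\mu(U_y)\,\mu(dy)\le Cs\,\mu(B).\qquad\square$$
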